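# Covariant priors and compact charts for tame models of bounded roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model probabilities need covariant and proper priors, and the Jeffreys prior is proper only if the model has a finite volume. This paper considers tame models, that is, families of densities definable in an o-minimal structure. It proves that each of them is covered by finitely many charts in which the score is bounded by an explicit expression in the log-density and its derivatives with respect to the *data*. The root mean square of this expression is called the roughness. If the densities are continuous in the data and the roughness is bounded, the closure of the model is a finite union of Lipschitz images of compact cubes. The Jeffreys prior is then proper and, once each distribution is counted only once, it is the limit of the priors that maximize the expected information. The Clarke–Barron formula for the minimax redundancy holds on the whole model. Rissanen's formula for the minimax regret also holds if the sample space is bounded and the log-densities are uniformly bounded and Lipschitz. No compactness, smoothness, or non-degeneracy is assumed in the parameter. Examples show that neither tameness nor the roughness bound can be dropped.

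## 1 Introduction

Competing explanations of the same data are weighed by their marginal likelihoods. Mana and Palmisano (2015) argued that these make sense only if the priors are covariant, proper, and derived from a metric shared by all the competitors. The Jeffreys rule meets the first and last requirements. It meets the second exactly when the model has a finite volume in the information metric, and to this end they bounded the parameters, example by example.

A bound on the parameters is a statement about coordinates. A parameter can diverge while the distribution hardly changes, and a bounded interval can have an infinite information length. One would like to know which property of the distributions themselves makes a model finite. Bernardo (2009) raised a closely related question when he asked why the Jeffreys rule so often gives proper posteriors.

Propriety of Jeffreys and reference priors, or of their posteriors, has mostly been proved family by family [Berger et al. (2001); Liseo and Loperfido (2006); Chen et al. (2008); Dowty (2014); Muré (2021)]. There are also counterexamples [Grünwald and Harremoës (2009); Rubio and Steel (2014); Grazian and Robert (2018)]. On a finite sample space, one can use the fact that bounded tame subsets of a Euclidean space have finite volume [Yomdin and Comte (2004)]. With continuous data, the model lies in a space of infinite dimension and the corresponding statement is false.

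The results that justify the Jeffreys prior, and identify the volume with the model complexity, also rest on assumptions about coordinates. They were proved for smooth parameterizations on compact sets with non-singular information [Clarke and Barron (1994); Rissanen (1996); Balasubramanian (1997); Scholl (1998)]. Further work was needed to reach the boundary in particular families [Xie and Barron (1997, 2000); Takeuchi and Barron (2024)]. Metric entropy gives the leading term, but not the constant [Haussler and Opper (1997)]. Singular learning theory allows degenerate information, but assumes an analytic model on a compact parameter set and fixes the true distribution [Watanabe (2009)].

This paper shows that, for tame models, regularity in the data implies regularity in the parameters after a change of coordinates.

- Every tame model has a finite atlas of unit cubes in which the score is controlled by the log-density and its derivatives in the data (Theorem 1).
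- On a bounded box of data, uniform bounds on $r$ derivatives in the data give bounds on $r$ derivatives in the new parameters (Theorem 2).
- If the densities are continuous and of bounded roughness, the charts are Lipschitz and the Jeffreys prior is proper (Theorem 3).
- Under the same assumptions, the volume determines the minimax redundancy up to $o(1)$, and the optimal priors converge to the Jeffreys one. Under a pointwise bound, the volume also determines the minimax regret (Theorem 4).

The main tool is the reparameterization theorem of Yomdin (1987) and Gromov (1987), in the form given by Pila and Wilkie (2006). Applied directly to a density, it changes data and parameters together, which is of no use for inference. Here the data must stay fixed. We borrow the device of following a point where a derivative is almost largest, which is applied to one variable at a time in the proofs of that theorem [Pila and Wilkie (2006); Binyamini and Novikov (2021)]. Our Lemma 1 is a variant of that step and is akin to generic Verdier regularity [Loi (1998)]. What we add is that finitely many moving data points control all parameter directions at once, up to the boundary of the model.

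Section 2 fixes the notation. Sections 3 to 5 prove the theorems. Section 6 applies them to some irregular models and examines the need for the assumptions.

## 2 Background

### 2.1 Tame sets

Fix an o-minimal expansion of the real field that contains the exponential function. A set or function is *tame* if it is definable in it, real constants being allowed. One such structure contains the powers, the logarithm, the gamma function on $(0,\infty)$, and the error function [Wilkie (1996); Speissegger (1999); van den Dries and Speissegger (2000)]. Anything obtained from tame objects by a first-order formula is tame. This includes compositions, suprema, limits, and derivatives.

We use the following facts. The first four are in van den Dries (1998, Chapters 3, 4, 6, and 7).

**(T1)** A point can be chosen tamely in each non-empty fibre of a tame set. A tame equivalence relation has a tame set of representatives.

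**(T2)** A tame set is Borel and is a finite disjoint union of tame one-to-one images of cubes $(0,1)^j$. The largest $j$ is its dimension, which tame maps do not increase. A tame subset of $\mathbb R^d$ has dimension less than $d$ if and only if it has no interior, and if and only if it is Lebesgue null. Its boundary always has dimension less than $d$. For each $r$, a tame function on an open set is $C^r$ outside a closed tame set of lower dimension.

**(T3)** If $g(a,s)$ is tame and $s$ ranges over an interval, there is an $N$ such that, for each $a$, deleting at most $N$ points leaves intervals on which $g(a,\cdot)$ is $C^1$ and monotone. In particular, continuous tame functions are absolutely continuous on compact segments.

A property holds for *generic* $\theta\in\mathbb R^d$ if it holds outside a tame set of dimension less than $d$.

**(T4)** Let $U\subset\mathbb R^d$ be open, and let $g$ be tame on $U\times\mathcal Y$ and continuous in its second argument. Then $g$ is jointly continuous on $U'\times\mathcal Y$ for a generic open $U'\subset U$.

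**(T5)** [Pila and Wilkie (2006, Theorem 2.5)] Let $U$ be a bounded tame set of dimension $j$, let $G:U\to\mathbb R^M$ be bounded and tame, and let $r\ge1$. Then $U$ is the union of the images of finitely many tame maps $\phi:(0,1)^j\to U$ such that $\phi$ and $G\circ\phi$ are $C^r$ with bounded derivatives up to order $r$.

### 2.2 Tame models

Let $\mathcal X\subset\mathbb R^k$ be open and tame. Let $\lambda$ be any $\sigma$-finite measure on $\mathcal X$ equivalent to the Lebesgue measure. A *tame model* is a family of probability densities $p(x|\theta)$ with respect to $\lambda$, where $\theta\in\Theta\subset\mathbb R^d$ and $p$ is a tame function on $\Theta\times\mathcal X$.

The model is *continuous* if each $p(\cdot|\theta)$ is continuous on $\mathcal X$. Nothing beyond tameness is required of the dependence on $\theta$. Finitely many discrete outcomes are accommodated by taking disjoint copies of an open set.

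For generic $\theta$, the function $p$ is $C^1$ near $(\theta,x)$ for almost every $x$. The Fisher information and the volume are

$$
J(\theta)=\int_{p>0}\nabla_\theta\log p\,(\nabla_\theta\log p)^{\rm T}\,p\,{\rm d}\lambda,
\qquad
V(E)=\int_E\sqrt{\det J(\theta)}\,{\rm d}\theta .
\tag{2.1}
$$

The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\lambda)}$.

Fix $\varepsilon>0$. At almost every $x$ where $p(x|\theta)>0$, set

$$
\rho(x|\theta)=(1+|\log p|)^{1+\varepsilon}+\sum_{l=1}^k(1+|x_l|)^{1+\varepsilon}\left|\frac{\partial\log p}{\partial x_l}\right| .
\tag{2.2}
$$

The *roughness* is

$$
R(\theta)=\left(\int_{p>0}\rho^2\,p\,{\rm d}\lambda\right)^{1/2}\in[1,\infty].
\tag{2.3}
$$

It is a property of a single density and involves no derivative in $\theta$. Its main term is a weighted Fisher information for translations of the data.

A *chart* is a tame map $\phi:(0,1)^d\to\Theta$. An *atlas* is a finite family of charts whose images cover $\Theta$. Charts may overlap and need not be one-to-one. A map from a cube of lower dimension becomes a chart by adding idle coordinates. Constants denoted by $C$ depend on the model and on $\varepsilon$.

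## 3 Information geometry

### 3.1 The score inequality

**Theorem 1.** *Every tame model has an atlas and a constant $C$ with the following property. For each chart $\phi$, every $t\in(0,1)^d$, and almost every $x$ with $p(x|\phi(t))>0$, the function $\log p(x|\phi(t))$ is $C^1$ near $(t,x)$ and*

$$
\big|\nabla_t\log p(x|\phi(t))\big|\le C\,\rho(x|\phi(t)).
\tag{3.1}
$$

*If the model is continuous, the atlas can be chosen so that $p(x|\phi(t))$ is also jointly continuous.*

The proof uses two lemmas. For $\Omega\subset\mathbb R^d\times\mathbb R^k$, write $\Omega_\theta=\{y:(\theta,y)\in\Omega\}$.

**Lemma 1.** *Let $\Omega$ be bounded, open, and tame, and let $f$ be a bounded tame $C^1$ function on it. For generic $\theta$, the vector*

$$
v(\theta,y)=\frac{\nabla_\theta f}{1+|\nabla_y f|}
\tag{3.2}
$$

*is bounded on $\Omega_\theta$.*

*Proof.* Otherwise, for some $i$, the tame set of those $\theta$ for which $v_i(\theta,\cdot)$ is unbounded has an interior point. It then contains a segment $\theta(s)=\theta_0+se_i$, $0<s<a$.

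By (T1), choose $y_b(s)\in\Omega_{\theta(s)}$, tamely in $(b,s)$, so that $|v_i(\theta(s),y_b(s))|>b$. For all but finitely many $s$, the chain rule gives

$$
b<\left|\frac{\rm d}{{\rm d}s}f(\theta(s),y_b(s))\right|+|y_b'(s)| .
$$

The functions differentiated on the right are uniformly bounded. By (T3), their numbers of monotone pieces are also uniformly bounded. The integral of the right-hand side over $(0,a)$ is therefore bounded independently of $b$. This is impossible for large $b$. ∎

**Lemma 2.** *Let $v:\Omega\to\mathbb R^M$ be tame. Let $U$ be a tame set such that, for $\theta\in U$, the fibre $\Omega_\theta$ is non-empty and $v(\theta,\cdot)$ is bounded. There are tame maps $y_1,\dots,y_M$ on $U$, with $y_i(\theta)\in\Omega_\theta$, such that every $y\in\Omega_\theta$ satisfies*

$$
v(\theta,y)=\sum_{i=1}^M c_i\,v(\theta,y_i(\theta))\quad\text{for some }|c_i|\le2 .
\tag{3.3}
$$

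*Proof.* Fix $\theta$. Among the values of $v(\theta,\cdot)$, choose a basis of their span whose absolute determinant, computed in that span, is at least half the supremum. Cramer's rule gives (3.3). If there are fewer than $M$ points, add arbitrary ones with zero coefficients. Since (3.3) is a first-order condition, (T1) makes the choice tame. ∎

*Proof of Theorem 1.* We first prove a statement about functions. Let $\mathcal Y$ be bounded, open, non-empty, and tame, and let $f$ be bounded and tame on $\Theta\times\mathcal Y$. We claim that there is an atlas such that, for every $t$ and almost every $y$, the function $F(t,y)=f(\phi(t),y)$ is $C^1$ near $(t,y)$ and

$$
|\nabla_tF|\le C\,(1+|\nabla_yF|).
\tag{3.4}
$$

If each $f(\theta,\cdot)$ is continuous, we also claim that $F$ can be made continuous.

We use induction on $j=\dim\Theta$. If $j=0$, constant charts suffice. Otherwise, by (T2), we may assume that $\Theta=(0,1)^j$.

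Let $\Omega$ be the open set where $f$ is $C^1$. By (T2), Fubini's theorem, and Lemma 1, there is a generic open $U\subset\Theta$ such that, for $\theta\in U$, the fibre $\Omega_\theta$ has full measure in $\mathcal Y$ and (3.2) is bounded on it. In the continuous case, (T4) allows us to assume also that $f$ is continuous on $U\times\mathcal Y$.

Apply Lemma 2 to (3.2). Then apply (T5), with $r=1$, to the bounded tame map

$$
G(\theta)=\big(y_i(\theta),\,f(\theta,y_i(\theta))\big)_{i\le j},\qquad\theta\in U .
$$

Let $\phi$ be one of the resulting maps and put $z_i=y_i\circ\phi$. Both $z_i(t)$ and $F(t,z_i(t))$ have bounded derivatives. Moreover,

$$
(\nabla_tF)(t,z_i(t))=\nabla_t\big[F(t,z_i(t))\big]-Dz_i(t)^{\rm T}(\nabla_yF)(t,z_i(t)).
$$

Hence (3.4) holds at the points $y=z_i(t)$.

For any $y\in\Omega_{\phi(t)}$,

$$
\frac{\nabla_tF}{1+|\nabla_yF|}=D\phi(t)^{\rm T}\,v(\phi(t),y).
$$

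The matrix on the right does not depend on $y$. By (3.3), the bound at the $j$ selected points extends to all of $\Omega_{\phi(t)}$, at the cost of a factor $2j$. These charts cover $U$, and the induction hypothesis covers $\Theta\setminus U$. This proves the claim.

Now let

$$
\chi(u)=\operatorname{sgn}(u)\big[1-(1+|u|)^{-\varepsilon}\big],\qquad\chi(-\infty)=-1 .
$$

This is a tame $C^1$ diffeomorphism of $\mathbb R$ onto $(-1,1)$, with $\chi'(u)=\varepsilon(1+|u|)^{-1-\varepsilon}$. Apply the claim to $f=\chi(\log p)$ in the variables $y_l=\chi(x_l)$. Where $p>0$, division of (3.4) by $\chi'(\log p)$ gives (3.1). Finally, $p$ and $f$ are continuous functions of each other, which gives the assertion about continuity. ∎

### 3.2 Higher derivatives

On a bounded box, let $W^{r,\infty}$ be the space of $C^{r-1}$ functions whose derivatives of order $r-1$ are Lipschitz, with its usual norm. These functions extend to the closed box. The next theorem applies to $p$, $\sqrt p$, or $\log p$, and no derivative is lost.

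**Theorem 2.** *Let $\mathcal X$ be a bounded open box, let $r\ge1$, and let $f$ be tame on $\Theta\times\mathcal X$. If the functions $f(\theta,\cdot)$ are bounded in $W^{r,\infty}(\mathcal X)$, there is an atlas in which $F(t,x)=f(\phi(t),x)$ belongs to $W^{r,\infty}((0,1)^d\times\mathcal X)$.*

*Proof.* By the same induction, it suffices to cover a generic open subset $U$ of $\Theta=(0,1)^j$. Let $\Omega$ be the open set where $f$ is $C^r$. Choose $U$ so that $f$ is continuous on $U\times\mathcal X$ and the fibres $\Omega_\theta$ have full measure.

We first show that, after shrinking $U$, all the distributional derivatives $\partial_\theta^\beta\partial_x^\alpha f$ with $|\alpha|+|\beta|\le r$ are bounded on $B\times\mathcal X$ for each closed ball $B\subset U$. This holds for $\beta=0$, and we use induction on $|\beta|$.

Suppose it holds for $\beta$, and let $g=\partial_\theta^\beta\partial_x^\alpha f$ have order at most $r-1$. On $\Omega$, the function $g$ is tame and $C^1$. Its distributional gradient in $x$ is bounded on each $B\times\mathcal X$. Thus $g(\theta,\cdot)$ has a Lipschitz extension from $\Omega_\theta$ to $\mathcal X$ for almost every, hence generic, $\theta$. The extension is tame, and by (T4) it is jointly continuous after shrinking $U$.

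Lemma 1, applied over balls, shows that $\sup_{x\in\Omega_\theta}|\nabla_\theta g|$ is generically finite. This supremum is tame, so it is locally bounded after a further shrinking. By (T3), $g$ is absolutely continuous on segments. Its distributional gradient is therefore the pointwise one, and the induction is complete.

Next, apply Lemma 2 to the vector $v$ of all derivatives of $f$ of order at most $r$. Apply (T5) to the bounded map with components $y_i(\theta)$ and $(\partial_x^\alpha f)(\theta,y_i(\theta))$, $|\alpha|\le r$. Put $z_i=y_i\circ\phi$. For $|\alpha|+|\beta|\le r$, the chain rule gives

$$
\partial_t^\beta\big[(\partial_x^\alpha F)(t,z_i(t))\big]
=(\partial_t^\beta\partial_x^\alpha F)(t,z_i(t))
+\sum_{\substack{|\beta'|<|\beta|\\|\alpha'|+|\beta'|\le r}}
a_{\alpha'\beta'}(t)\,(\partial_t^{\beta'}\partial_x^{\alpha'}F)(t,z_i(t)).
$$

The coefficients are polynomials in the derivatives of $z_i$, so they are bounded. The left-hand side is also bounded. Induction on $|\beta|$ bounds all derivatives of $F$ of order at most $r$ at the points $(t,z_i(t))$.

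At any $x\in\Omega_{\phi(t)}$, these derivatives are linear functions of $v(\phi(t),x)$, with coefficients depending only on $t$. By (3.3), they are bounded almost everywhere. The first part of the proof shows that $F$ is locally in $W^{r,\infty}$. Since its domain is convex, the result follows. ∎

## 4 Covariant priors

**Theorem 3.** *(a) For every tame model,*

$$
\int_{\{R<\infty\}}R(\theta)^{-d}\sqrt{\det J(\theta)}\,{\rm d}\theta<\infty .
\tag{4.1}
$$

*In particular, $V(\Theta)<\infty$ if the roughness is bounded.*

*(b) If the model is continuous and the roughness is bounded, there is an atlas whose charts are Lipschitz for the Hellinger distance. The closure of the model is then a finite union of Lipschitz images of $[0,1]^d$. For $\delta\le1$, it is covered by $C\delta^{-d}$ Hellinger balls of radius $\delta$.*

*Proof.* Take the atlas of Theorem 1. Translate its cubes so that they are at mutual distance at least one, and call their union $T$. The atlas becomes a single tame surjection $\phi:T\to\Theta$. By (3.1), the information matrix in the new coordinates satisfies

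$$
J_\phi(t)\le C^2R(\phi(t))^2\,\mathrm{Id}.
\tag{4.2}
$$

By (T1), there is a tame $T_0\subset T$ that $\phi$ maps bijectively onto $\Theta$. By (T2), after removing null sets on both sides, this bijection is a $C^1$ diffeomorphism between open sets. There $J_\phi=D\phi^{\rm T}J\,D\phi$. The integral (4.1) therefore equals the corresponding integral over $T_0$, whose integrand is at most $C^d$. This proves (a).

For (b), let $t_s$, $0\le s\le1$, run along a segment in one cube, and put $\psi(s,x)=\sqrt{p(x|\phi(t_s))}$. This function is tame and continuous in $s$, hence absolutely continuous. Where it vanishes, its derivative is zero whenever it exists. Where it is positive, (3.1) gives

$$
|\partial_s\psi|\le\tfrac12C\rho\,\psi\,|t_1-t_0|
$$

almost everywhere. Minkowski's inequality yields

$$
\|\psi(1,\cdot)-\psi(0,\cdot)\|_2\le\tfrac12C\,(\sup R)\,|t_1-t_0| .
\tag{4.3}
$$

A Lipschitz map into $L^2$ extends to the closed cube, and the limits are again square roots of probability densities. The covering bound follows from that of a cube. ∎

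Three consequences bear on the requirements recalled in the introduction.

Firstly, the line element

$$
{\rm d}s^2=R(\theta)^{-2}\,{\rm d}\theta^{\rm T}J(\theta)\,{\rm d}\theta
\tag{4.4}
$$

depends on $\lambda$, $\varepsilon$, and the data coordinates, but not on the parameterization. It is one and the same metric for all models of the same data. By (4.1), it gives a finite volume to every tame model whose densities have finite, though possibly unbounded, roughness.

Secondly, for such a model and any likelihood $L$,

$$
\int L\sqrt{\det J}\,{\rm d}\theta\le C\sup_\theta L(\theta)R(\theta)^d .
\tag{4.5}
$$

The integral can diverge only if the densities become rough, or escape to infinity, without a matching loss of likelihood.

Thirdly, the Hellinger distance does not increase under a Markov kernel. The conclusions of (b) survive rounding, censoring, added noise, and the marginalization of latent variables, even if the resulting model is not tame.

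## 5 Model selection and uncertainty

Let $X^n$ consist of $n$ independent observations. A prior $\pi$ gives a marginal distribution $Z_\pi$ of $X^n$, and its expected information is

$$
\mathcal I_n(\pi)=I(\theta;X^n)=\int D_{KL}(P_\theta^n\,\|\,Z_\pi)\,\pi({\rm d}\theta).
$$

Let $\mathcal C_n(E)$ be the supremum over the priors on $E$. This is the quantity whose maximization motivates reference priors [Bernardo (1979)]. It equals the minimax redundancy $\inf_Z\sup_{\theta\in E}D_{KL}(P_\theta^n\|Z)$ [Haussler (1997)].

Let also

$$
\mathcal S_n(E)=\int\sup_{\theta\in E}\prod_{i=1}^np(x_i|\theta)\,{\rm d}\lambda^n .
$$

Its logarithm is the minimax regret [Shtarkov (1987)]. The two quantities measure the smallest Ockham penalty that can be guaranteed, on average and for every data set respectively.

Both depend only on the set of distributions. In a continuous tame model, equality of two distributions is a tame relation. By (T1) and (T2), we can keep one parameter value for each distribution and place the resulting set in $\mathbb R^d$, where $d$ is now its dimension. We call this parameterization *reduced*. It is one-to-one and $\Theta$ has interior points. We exclude the case $d=0$ of a finite model.

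**Theorem 4.** *Consider a continuous tame model of bounded roughness, in a reduced parameterization. Then $0<V(\Theta)<\infty$ and the following statements hold.*

*(a) The minimax redundancy is*

$$
\mathcal C_n(\Theta)=\frac d2\log\frac n{2\pi{\rm e}}+\log V(\Theta)+o(1).
\tag{5.1}
$$

*(b) If $\mathcal C_n(\Theta)-\mathcal I_n(\pi_n)\to0$, then $\pi_n(E)\to V(E)/V(\Theta)$ for every tame $E\subset\Theta$. In particular, $\pi_n$ converges weakly to the Jeffreys prior.*

*(c) If, in addition, $\mathcal X$ is bounded and $\log p$ and its almost-everywhere gradient in $x$ are uniformly bounded, then*

$$
\log\mathcal S_n(\Theta)=\frac d2\log\frac n{2\pi}+\log V(\Theta)+o(1).
\tag{5.2}
$$

The rest of this section gives the proof.

### 5.1 The volume is positive

Finiteness is Theorem 3. For positivity, let $\Omega$ be the open set where $p$ is $C^1$. Work on a generic open set of parameters over which $p$ is jointly continuous and $\Omega_\theta$ has full measure.

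Let $q$ be the largest dimension of the span of $\{\nabla_\theta p(x|\theta):x\in\Omega_\theta\}$. Suppose it is attained at $\theta_0$ by the points $x_1,\dots,x_q$. The gradients at these points remain a basis of the span for $\theta$ near $\theta_0$.

If $q<d$, the level set of $(p(x_i|\cdot))_{i\le q}$ through $\theta_0$ contains a non-constant tame $C^1$ arc. At each point of this arc near $\theta_0$, the derivative of $p$ along it vanishes for almost every $x$. By absolute continuity, the distribution is constant there. This contradicts the reduction.

Hence $q=d$. Near $\theta_0$, the derivative of $p$ in any non-zero direction is non-zero on an open set of $x$, on which $p$ must be positive. Thus $J$ is positive definite on an open set.

### 5.2 Upper bound

Use the coordinates $t\in T$ of Section 4, and write $P_t$ and $J(t)$ for the distribution and the information. The map $t\mapsto P_t$ is $K$-Lipschitz for some $K$. By Rademacher's theorem for maps into a Hilbert space, it is differentiable in quadratic mean at almost every $t$. This derivative agrees with the pointwise one. Call such a point *regular*.

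Identify a tame $E\subset\Theta$ with its preimage $A\subset T_0$. We shall prove

$$
(2\pi{\rm e}/n)^{d/2}\,{\rm e}^{\mathcal C_n(A)}\longrightarrow V(A),
\tag{5.3}
$$

which contains (a).

Two elementary inequalities are needed. If a prior gives masses $w_i$ to the sets $A_i$ of a finite partition, the chain rule gives

$$
\mathcal I_n(\pi)\le\sum_iw_i\big[\mathcal C_n(A_i)-\log w_i\big]\le\log\sum_i{\rm e}^{\mathcal C_n(A_i)}.
\tag{5.4}
$$

Next, suppose that $j$ takes at most $M$ values and that the conditional laws of $Y$ and $Y'$ given $j$ are within total variation $\delta$. Then

$$
I(j;Y)\le I(j;Y')+2\sqrt\delta+\delta\log M .
\tag{5.5}
$$

To see this, couple $Y$ and $Y'$ so that they differ with probability at most $\delta$. The indicator of this event has entropy at most $2\sqrt\delta$. Given $Y'$ and the indicator, $Y$ adds at most $\log M$ on the event and nothing outside it.

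Fix $L\ge1$ and divide $\mathbb R^d$ into cubes of side $L/\sqrt n$. Let $Q$ be one of them and consider any prior on $Q\cap T$. Let $q_m$ be the dyadic subcube of generation $m$ that contains $t$. Let $G_m$ contain one point of $T$ from each such subcube that meets $T$.

The total variation between $n$-fold products is at most $\sqrt n\,h$. Within a subcube, it is therefore at most $\delta_m=KL\sqrt d\,2^{-m}$. Compare $X^n$ with a sample drawn at the chosen point of $q_m$. By (5.5),

$$
\begin{aligned}
I(q_m;X^n)&\le\mathcal C_n(G_m)+2\sqrt{\delta_m}+\delta_m\,md\log2,\\
I(q_{m+1};X^n\mid q_m)&\le2\sqrt{\delta_m}+\delta_m\,d\log2 .
\end{aligned}
$$

Since $I(q_m;X^n)$ increases to $I(t;X^n)$, summation gives

$$
\mathcal C_n(Q\cap T)\le\mathcal C_n(G_m)+e_m .
\tag{5.6}
$$

Here $e_m$ is finite, depends only on $m,K,L,d$, and tends to zero as $m\to\infty$. Taking $m=0$ shows that the left-hand side is bounded uniformly in $n$ and $Q$.

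Let $Q_n(t)$ be the cube containing a regular point $t$. For large $n$ it lies in $T$, and we take the centres of its subcubes as $G_m$. These have the form $t+(b_n+u)/\sqrt n$, with $b_n$ bounded and $u$ in a fixed finite subset of $[0,L]^d$.

Along any subsequence on which $b_n\to b$, these experiments converge to the Gaussian experiment $N(J(t)^{1/2}(b+u),\mathrm{Id})$ [van der Vaart (1998, Theorem 7.2)]. As the parameter set is finite, the convergence holds in the deficiency distance [Le Cam and Yang (2000)].

Put $D_t=J(t)^{1/2}[0,1]^d$. Let $\Gamma(D)$ be the supremum of $I(\mu;\mu+Z)$ over the priors on $D$, where $Z$ is standard normal. By (5.5), data processing, translation invariance, and then (5.6),

$$
\limsup_n\mathcal C_n(Q_n(t))\le\Gamma(LD_t).
$$

Apply (5.4) to the cubes that meet $A$, and write the sum as an integral over their union. This union approaches $A$ up to a null set, because the boundary of $A$ is null. The integrand is bounded, so the reverse Fatou lemma gives

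$$
\limsup_n n^{-d/2}{\rm e}^{\mathcal C_n(A)}\le\int_A L^{-d}\,{\rm e}^{\Gamma(LD_t)}\,{\rm d}t .
\tag{5.7}
$$

Bound the entropy of $\mu+Z$ by its cross-entropy with the density proportional to $\exp[-\operatorname{dist}(y,LD_t)/\sqrt L]$. Since ${\rm E}|Z|\le\sqrt d$,

$$
L^{-d}{\rm e}^{\Gamma(LD_t)}\le\frac{{\rm e}^{\sqrt{d/L}}}{(2\pi{\rm e})^{d/2}}\int_{\mathbb R^d}{\rm e}^{-\sqrt L\,\operatorname{dist}(u,D_t)}\,{\rm d}u .
$$

As $L\to\infty$, the last integral decreases to $\operatorname{vol}D_t=\sqrt{\det J(t)}$, also when $J(t)$ is singular. By (4.2), it is bounded uniformly in $t$. Dominated convergence in (5.7) proves the upper bound in (5.3).

### 5.3 Lower bound

Assume $V(A)>0$ and fix $0<\eta<1$. Let $t_0$ be a regular interior point of $A$ where $J$ is non-singular, and which is a Lebesgue point of $\sqrt{\det J}$. Such points carry all of $V(A)$.

Let $g$ be the score at $t_0$, truncated at a high level, and put $\mu(t)={\rm E}_tg$. The mean and covariance of $g$ are continuous in $t$, and $\mu$ is differentiable at $t_0$. As the truncation level grows, both $D\mu(t_0)$ and $\operatorname{Cov}_{t_0}g$ tend to $J(t_0)$.

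For any $c<1$ and every sufficiently small closed ball $B$ centred at $t_0$, Brouwer's theorem shows that $\mu(B)$ contains the ellipsoid $\mu(t_0)+cD\mu(t_0)(B-t_0)$. Hence, for all small $B$, there are an ellipsoid $W\subset\mu(B)$ and a positive definite matrix $\Sigma$ such that

$$
\tfrac12\Sigma\le\operatorname{Cov}_tg\le\Sigma\quad(t\in B),
\qquad
\frac{\operatorname{vol}W}{\sqrt{\det\Sigma}}\ge(1-\eta)V(B).
\tag{5.8}
$$

Using a Borel section of $\mu$, choose a prior $\pi_B$ on $B$ under which $\mu(t)$ is uniform on $W$. Let $\bar g$ be the sample mean of $g$. The second-moment matrix of $\mu(t)-\bar g$ is at most $\Sigma/n$. The maximum-entropy property of the normal law gives

$$
\mathcal I_n(\pi_B)\ge I(\mu(t);\bar g)
\ge\log\frac{\operatorname{vol}W}{\sqrt{\det(2\pi{\rm e}\Sigma/n)}}
\ge\frac d2\log\frac n{2\pi{\rm e}}+\log\big[(1-\eta)V(B)\big].
\tag{5.9}
$$

By Vitali's covering theorem, there are finitely many disjoint such balls $B_i\subset A$ with $\sum V(B_i)\ge(1-\eta)V(A)$. They correspond to disjoint compact sets of distributions, which are at positive mutual Kolmogorov distance. The empirical distribution function therefore gives an estimate $\hat\imath$ of the index $i$ whose error probability tends to zero uniformly.

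Mix the priors $\pi_{B_i}$ with weights $w_i\propto V(B_i)$. By Fano's inequality, $I(i;X^n)\to-\sum w_i\log w_i$. The chain rule and (5.9) give

$$
\mathcal C_n(A)\ge\frac d2\log\frac n{2\pi{\rm e}}+\log\big[(1-\eta)^2V(A)\big]-o(1).
$$

Letting $\eta\to0$ proves (5.3), and hence (a).

### 5.4 Optimal priors

Let $E$ and its complement be non-empty and tame. Put $w_n=\pi_n(E)$ and

$$
u_n=\frac{{\rm e}^{\mathcal C_n(E)}}{{\rm e}^{\mathcal C_n(E)}+{\rm e}^{\mathcal C_n(\Theta\setminus E)}} .
$$

The gap in the second inequality of (5.4) is the Kullback–Leibler divergence between the Bernoulli laws with means $w_n$ and $u_n$. By (5.3) and the assumption on $\pi_n$, the two ends of (5.4) differ by $o(1)$. Thus $w_n-u_n\to0$. Since $u_n\to V(E)/V(\Theta)$, this proves (b).

### 5.5 Minimax regret

Under the assumptions of (c), $\rho$ is uniformly bounded. Integration of (3.1) along segments shows that $\log p(x|\phi(t))$ is Lipschitz in $t$, uniformly in $x$.

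For $t\in Q\cap T$, put

$$
\Lambda_n(u)=\sum_{i=1}^n\log\frac{p(X_i|\phi(t+u/\sqrt n))}{p(X_i|\phi(t))}.
$$

Then $\mathcal S_n(Q\cap T)={\rm E}_t\exp(\sup_u\Lambda_n)$, where the supremum is over $t+u/\sqrt n\in Q\cap T$.

The mean of $\Lambda_n$ is non-positive. By Hoeffding's inequality, the centred process has sub-Gaussian increments of scale $C|u-u'|$. Chaining shows that it is tight in the uniform norm and that ${\rm E}_t\exp(2\sup_u\Lambda_n)$ is bounded uniformly in $n$, $Q$, and $t$ [van der Vaart and Wellner (1996, Section 2.2)].

At a regular point, local asymptotic normality holds along every sequence $u_n\to u$. Together with the sub-Gaussian bound, it implies that the means converge uniformly on compact sets. Thus $\Lambda_n$ converges in law, uniformly on compact sets, to $u^{\rm T}J^{1/2}Z-u^{\rm T}Ju/2$. By uniform integrability,

$$
\mathcal S_n(Q_n(t))\to(2\pi)^{-d/2}\int{\rm e}^{-\operatorname{dist}(y,LD_t)^2/2}\,{\rm d}y .
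$$

After division by $L^d$, the right-hand side converges boundedly to $(2\pi)^{-d/2}\sqrt{\det J(t)}$ as $L\to\infty$. Since $\mathcal S_n$ is subadditive, the argument leading to (5.7) proves the upper bound in (5.2).

For the lower bound, take the balls $B_i$, statistics $g_i$, and ellipsoids $W_i$ of Section 5.3, with $A=T_0$. Fill $W_i$ with disjoint cubes of side $\delta/\sqrt n$. Their number is asymptotic to $n^{d/2}\delta^{-d}\operatorname{vol}W_i$. For each cube $c$, choose $t_c\in B_i$ at which the mean of $g_i$ is the centre of $c$.

The events $\{\hat\imath=i,\ \bar g_i\in c\}$ are disjoint. Therefore

$$
\mathcal S_n(\Theta)\ge\sum_{i,c}P_{t_c}^n(\hat\imath=i,\ \bar g_i\in c).
$$

The central limit theorem is uniform on $B_i$, because $g_i$ is bounded and (5.8) holds. For small fixed $\delta$ and large $n$, each probability is at least $(1-\eta)\delta^d(2\pi)^{-d/2}(\det\Sigma_i)^{-1/2}$. It follows that

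$$
\liminf_n(2\pi/n)^{d/2}\mathcal S_n(\Theta)\ge(1-\eta)^3V(\Theta).
$$

This completes the proof of Theorem 4. ∎

## 6 Paradox analyses

### 6.1 Diverging weights

**Problem statement.** Let a covariate $z$ have a known positive density on the unit cube. Let a binary response have log-odds $f_\theta(z)$, where $f_\theta$ is a network of fixed architecture with tanh or rectified-linear units. Assume only that $|f_\theta|\le b$ and that $f_\theta$ is $b$-Lipschitz.

These conditions do not bound the weights, and such classes need not be closed [Petersen et al. (2021)]. For instance, $w[\tanh(z+1/w)-\tanh z]$ converges smoothly as $w\to\infty$. The likelihood does not decay along such paths, so it cannot compensate for an infinite prior mass there.

**Proposed solution.** The constraints are first-order, so the model is tame. It is continuous, and $\rho$ is uniformly bounded. Theorems 3 and 4 apply in full, with $d$ in Theorem 4 equal to the dimension of the set of distinct functions. The divergence of the weights is an effect of the coordinates.

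Theorem 3 and Theorem 4(a,b) apply similarly to two classical families. The first consists of the normal mixtures with a given maximum number of components, bounded means, and variances in a compact subinterval of $(0,\infty)$. Vanishing weights and coinciding components are allowed. Here $\rho\le C(1+|x|)^{2+2\varepsilon}$.

The second consists of the Student distributions with $\nu\in[\nu_0,\infty)$, where $\nu_0>0$. Choose $\varepsilon<\min(1,\nu_0/2)$. Then $\rho\le C(1+|x|)^\varepsilon$ for $\nu\le10$, and $\rho\le C(1+|x|)^4$ for $\nu\ge10$. In both families, $R$ is bounded.

### 6.2 A bounded model with no posterior

**Problem statement.** For $-1<x<1$ and $0<\theta<1/2$, let

$$
p(x|\theta)=\frac{\sqrt{(x-\theta)^2+w^2}}{c(\theta)},\qquad w=\exp(-{\rm e}^{1/\theta}),
\tag{6.1}
$$

where $c(\theta)$ is the elementary normalizing constant. The model is tame. Its densities are positive, analytic, uniformly bounded, and uniformly Lipschitz. Nevertheless, its Jeffreys posterior is improper for almost every sample of every size.

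To see this, put $u=x-\theta$. The density is even in $u$, and the odd part of the score is $-u/(u^2+w^2)$. Since $c(\theta)$ is bounded above and below,

$$
J(\theta)\ge\frac1{c(\theta)}\int_{-1/2}^{1/2}\frac{u^2\,{\rm d}u}{(u^2+w^2)^{3/2}}\asymp\log(1/w)={\rm e}^{1/\theta}.
$$

The volume diverges at zero, while the likelihood tends to $\prod_i|x_i|>0$.

**Proposed solution.** The same integral gives $R^2\asymp{\rm e}^{1/\theta}$. The density develops a corner while the corner moves, and the roughness detects this. Moreover, $\int R^{-a}\sqrt J\,{\rm d}\theta=\infty$ for every $a<1$. The exponent in (4.1) thus cannot be lowered in general.

### 6.3 Location models

**Problem statement.** One may ask whether bounded roughness is much stronger than the existence of Lipschitz charts. Consider a tame model $p(x|\mu,\eta)=q(x-\mu|\eta)$ on $\mathbb R^k$, with Lebesgue reference measure and $\mu\in(0,1)^k$. Suppose the shapes $q(\cdot|\eta)$ are continuous, uniformly bounded, and supported in a common bounded set.

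**Proposed solution.** For these models, *an atlas of Hellinger-Lipschitz charts exists if and only if the roughness is bounded.*

Sufficiency is Theorem 3. For necessity, note that $R^2\le C(1+\int|\nabla q|^2/q)$. Let the charts be $K$-Lipschitz and choose a tame section $\tau:\Theta\to T$. Let $\mu(s)$ traverse a unit segment parallel to the $l$-th axis.

By (T3), there is an $a>0$, independent of $\eta$, such that all coordinates of $\tau(\mu(s),\eta)$ are continuous and monotone on some interval of length $a$. This arc lies in one unit cube and has length at most $d$. The corresponding curve of distributions has Hellinger length at most $Kd$.

Divide the interval into steps of length $\delta$. By translation invariance and Fatou's lemma,

$$
\frac a2\left(\int_{q>0}\frac{(\partial_lq)^2}{q}\right)^{1/2}
\le\liminf_{\delta\to0}\frac a\delta\,h\big(q,q(\cdot-\delta e_l)\big)\le Kd .
$$

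Hence $R$ is bounded. ∎

### 6.4 Scales and spirals

**Problem statement.** It remains to see whether $\varepsilon>0$ and tameness are needed.

**Proposed solution.** Suppose (3.1) held with $\varepsilon=0$ for the family $N(0,\sigma^2)$, $\sigma>0$. Letting $x\to0$ would give

$$
|{\rm d}\log\sigma/{\rm d}t|\le C(1+|\log\sigma|)
$$

on each of the finitely many intervals where a chart is $C^1$. By Gronwall's inequality, $\log\sigma$ would be bounded on every chart. No finite atlas could cover the model.

As for tameness, consider the bivariate normal distributions with unit covariance and mean $\theta(\cos\theta^{-1},\sin\theta^{-1})$, $0<\theta<1$. The roughness is bounded. However, $\sqrt{J(\theta)}\ge1/\theta$, so the volume is infinite.

## 7 Conclusions

For tame models, conditions on the individual densities can replace assumptions on the parameterization. To summarize:

- in a suitable finite atlas, the score is bounded by the expression (2.2), which contains derivatives only in the data;
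- continuous densities of bounded roughness form a model with a compact closure and a proper Jeffreys prior;
- in a reduced parameterization of such a model, this prior is the limit of the information-maximizing priors, and the volume gives the constant in the minimax redundancy;
- when the roughness is finite but unbounded, the common metric (4.4) still gives a finite volume.

The charts and constants are not explicit, and the limits concern a fixed model. Problems in which the number of parameters grows with the data, such as those of Stein and of Neyman and Scott, are not covered.
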